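\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bS}{\bar{\mathcal{S}}}
\newcommand{\bM}{\bar{\mathcal{M}}}
\newcommand{\bpi}{\bar\pi}
\newcommand{\KR}{K_{\bar R}}
\newcommand{\KP}{K_{\bar P}}
\newcommand{\KV}{K_{\bar V}}
\newcommand{\LR}{L_{\bar R}}
\newcommand{\LP}{L_{\bar P}}
\newcommand{\td}{\widetilde d}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{A Direct Proof of the DeepMDP Bisimulation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning agents often learn a state representation by predicting
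rewards and next latent states. The DeepMDP theorem of Gelada et al.\ (2019)
justifies this practice: up to the two prediction losses, distance in a Lipschitz
latent model bounds the bisimulation metric of the environment. The original
proof introduces bisimulation metrics on the latent model and on its union with
the environment, and runs a fixed-point argument for each. We prove the same
inequality, with the same constants, by one induction inside the environment.
The inductive step lifts a coupling through the encoder and applies the triangle
inequality. It needs no auxiliary MDP and no duality. We show that the constants
are attained. Finally, we include short proofs of the global and local
representation bounds, and correct an accompanying statement about policies.
\end{abstract}

\section{Introduction}

An agent that compresses its observations must avoid merging states that behave
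differently. A driving agent may forget the colour of the car ahead, but it must
keep that car's speed. The bisimulation metric \citep{ferns2004,ferns2011} makes
this requirement quantitative: two states are close when every action gives them
similar rewards and leads to states that are again close.

\citet{gelada2019} showed that a representation meets the requirement if it
supports an accurate Lipschitz model of rewards and latent transitions, which they
call a \emph{DeepMDP}. They prove three theorems on the quality of the
representation. The first two bound differences between the values of a fixed
policy, and each rests on one Bellman recurrence. The third bounds the
bisimulation metric itself. It involves no choice of policy and has the most
elaborate proof, and we take it as the main theorem. That proof travels from a
state to its embedding, across the latent space, and back to a second state. To
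measure the three legs, it extends the bisimulation metric to an MDP containing
both the real and the latent states.

We give a proof without this detour. Any coupling of two embedded next-state
distributions comes from a coupling of the real ones. It follows at once that the
claimed bound is preserved by the operator that defines the bisimulation metric.
The whole argument is Appendix~\ref{app:main}, and it uses no lemma from this
paper or from theirs.

Section~\ref{sec:background} fixes notation. Sections~\ref{sec:global}
and~\ref{sec:local} cover the fixed-policy bounds, so that all three theorems are
proved here; for these we condense the known argument and claim no new idea.
Section~\ref{sec:bisim} states the main theorem and compares the two proofs.
Section~\ref{sec:beyond} treats other metrics, and Section~\ref{sec:related}
discusses related work. Theorems 1--3 and Lemmas 2--3 are numbered as in the arXiv
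version of \citet{gelada2019}. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\subsection{Markov Decision Processes}

Let $\cM=\langle\cS,\cA,R,P,\gamma\rangle$ be an MDP with $0\le\gamma<1$. As in
\citet{gelada2019}, $\cS$ and $\cA$ are discrete; Appendix~\ref{app:main} also
covers continuous states. The value functions of a policy $\pi$ satisfy the
Bellman equations
\[
Q^\pi(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}V^\pi(s'),
\qquad
V^\pi(s)=\E_{a\sim\pi(\cdot|s)}Q^\pi(s,a).
\]
A distribution $\xi(s,a)=\xi(s)\pi(a|s)$ is \emph{stationary} for $\pi$ if
$(s,a)\sim\xi$ implies that the next state-action pair $(s',a')$ has law $\xi$.

\subsection{Latent Space Models}

A latent space model consists of an MDP
$\bM=\langle\bS,\cA,\bar R,\bar P,\gamma\rangle$ on a metric space $(\bS,d)$ and
an embedding $\phi:\cS\to\bS$. A policy $\bpi$ of $\bM$ has value functions
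$\bar V^{\bpi},\bar Q^{\bpi}$ there. It also acts in $\cM$ through
$\bpi(\cdot|\phi(s))$, with value functions $V^{\bpi},Q^{\bpi}$. Write $\phi\mu$
for the law of $\phi(x)$ when $x\sim\mu$. The two DeepMDP losses are
\[
\LR(s,a)=|R(s,a)-\bar R(\phi(s),a)|,
\qquad
\LP(s,a)=W\big(\phi P(\cdot|s,a),\,\bar P(\cdot|\phi(s),a)\big),
\]
with $W$ defined next. Their suprema over $(s,a)$ are the \emph{global} losses
$\LR^\infty,\LP^\infty$. Their means under $\xi$ are the \emph{local} losses
$\LR^\xi,\LP^\xi$.

\subsection{Wasserstein Metric}

\begin{defn}
For a pseudometric $\rho$, let $W_\rho(\mu,\nu)=\inf\E\,\rho(x,x')$. The infimum
is over all couplings, that is, all random pairs $(x,x')$ with $x\sim\mu$ and
$x'\sim\nu$. On the latent space we write $W=W_d$.
\end{defn}

We adopt the usual conventions under which $W$ is a metric: $\bS$ is Polish and
latent distributions have finite first moments \citep[Chapter~6]{villani2009}. The
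triangle inequality for $W$ is the only result on optimal transport that the main
proof uses. For the fixed-policy bounds we also note that every $K$-Lipschitz $g$
satisfies
\begin{equation}\label{eq:test}
|\E_\mu g-\E_\nu g|\le K\,W(\mu,\nu),
\end{equation}
as one sees by averaging $|g(z)-g(z')|\le K d(z,z')$ over a coupling.

\subsection{Lipschitz Models and Value Functions}

\begin{defn}
The model $\bM$ is $(\KR,\KP)$-Lipschitz if, for all $z,z'\in\bS$ and $a\in\cA$,
\[
|\bar R(z,a)-\bar R(z',a)|\le\KR\, d(z,z'),
\qquad
W\big(\bar P(\cdot|z,a),\bar P(\cdot|z',a)\big)\le\KP\, d(z,z').
\]
A policy $\bpi$ is $\KV$-Lipschitz-valued if $\bar V^{\bpi}$ and all the functions
$\bar Q^{\bpi}(\cdot,a)$ are $\KV$-Lipschitz.
\end{defn}

The value error of such a policy obeys the familiar one-step recurrence.

\begin{lemma}\label{lem:step}
Let $\bpi$ be $\KV$-Lipschitz-valued and put
$e(s,a)=|Q^{\bpi}(s,a)-\bar Q^{\bpi}(\phi(s),a)|$. If $(s',a')$ is the pair that
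follows $(s,a)$ when $\bpi$ acts in $\cM$, then
\[
e(s,a)\le\LR(s,a)+\gamma\KV\LP(s,a)+\gamma\,\E\,e(s',a').
\]
\end{lemma}

Sections~\ref{sec:global} and~\ref{sec:local} solve this recurrence for the
supremum and for the mean of $e$. As in the original proofs, the quantity solved
for is taken to be finite, which holds whenever rewards are bounded. The proof of
the main theorem does not use this convention.

\section{Global DeepMDP Bounds}\label{sec:global}

\subsection{Value Difference Bound}

Small global losses make the model's values accurate at every state.

\begin{lemma}\label{lem:global}
For every $\KV$-Lipschitz-valued policy $\bpi$ and all $s,a$,
\[
|Q^{\bpi}(s,a)-\bar Q^{\bpi}(\phi(s),a)|
\le\frac{\LR^\infty+\gamma\KV\LP^\infty}{1-\gamma}.
\]
\end{lemma}

\subsection{Representation Quality Bound}

States with nearby embeddings therefore have nearby values.

\begin{theorem}\label{thm:global}
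For every $\KV$-Lipschitz-valued policy $\bpi$, all $s,t\in\cS$ and all $a\in\cA$,
\[
|Q^{\bpi}(s,a)-Q^{\bpi}(t,a)|
\le\KV\, d(\phi(s),\phi(t))+2\,\frac{\LR^\infty+\gamma\KV\LP^\infty}{1-\gamma}.
\]
\end{theorem}

\section{Local DeepMDP Bounds}\label{sec:local}

\subsection{Value Difference Bound}

Training usually controls the losses only on average, and the value error is then
controlled on average.

\begin{lemma}\label{lem:local}
If $\bpi$ is $\KV$-Lipschitz-valued and has stationary distribution $\xi$ in
$\cM$, then
\[
\E_{(s,a)\sim\xi}\,|Q^{\bpi}(s,a)-\bar Q^{\bpi}(\phi(s),a)|
\le\frac{\LR^\xi+\gamma\KV\LP^\xi}{1-\gamma}.
\]
\end{lemma}

\subsection{Representation Quality Bound}

\begin{theorem}\label{thm:local}
Under the hypotheses of Lemma~\ref{lem:local}, for all $s,t$ with
$\xi(s),\xi(t)>0$,
\[
|V^{\bpi}(s)-V^{\bpi}(t)|
\le\KV\, d(\phi(s),\phi(t))
+\frac{\LR^\xi+\gamma\KV\LP^\xi}{1-\gamma}
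\left(\frac1{\xi(s)}+\frac1{\xi(t)}\right).
\]
\end{theorem}

\section{Bisimulation}\label{sec:bisim}

\subsection{Bisimulation Metrics}

\begin{defn}[\citealp{ferns2004,ferns2011}]
Put $d_0=0$ on $\cS\times\cS$ and
\begin{equation}\label{eq:iterate}
d_{n+1}(s,t)=\sup_{a\in\cA}\Big\{(1-\gamma)\,|R(s,a)-R(t,a)|
+\gamma\,W_{d_n}\big(P(\cdot|s,a),P(\cdot|t,a)\big)\Big\}.
\end{equation}
The bisimulation metric $\td$ of $\cM$ is the limit of this nondecreasing
sequence.
\end{defn}

\citet{gelada2019} introduce $\td$ as the unique fixed point of the contraction
$d_n\mapsto d_{n+1}$. The iterates of a contraction converge to its fixed point,
so this is the same metric.

\subsection{Connection with DeepMDPs}

The main theorem bounds $\td$ by the latent distance and the global losses. The
condition $\gamma\KP<1$ is the standing Assumption~1 of \citet{gelada2019}.

\begin{theorem}[Main theorem]\label{thm:main}
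Let $\bM$ be $(\KR,\KP)$-Lipschitz with $\gamma\KP<1$, and put\footnote{The
original statement omits the bar on $R$ in the numerator of $C$. Its hypotheses
and its Lemma~4 show that $\KR$ is meant.}
\[
C=\frac{(1-\gamma)\KR}{1-\gamma\KP},
\qquad
\eps=\LR^\infty+\gamma\LP^\infty\frac{\KR}{1-\gamma\KP}.
\]
Then, for all $s,t\in\cS$,
\[
\td(s,t)\le C\,d(\phi(s),\phi(t))+2\eps .
\]
\end{theorem}

The original proof has three stages.
\begin{enumerate}
\item It defines a bisimulation metric on the continuous MDP $\bM$ and bounds it
by $Cd$. This takes an induction and a comparison of Wasserstein distances, which
is derived from Kantorovich duality (Lemma~4 there).
\item It defines a bisimulation metric on the disjoint union of $\cM$ and $\bM$.
Using the first stage, it derives and solves a second recurrence, for
$\sup_s\td(s,\phi(s))$ (Lemma~5 there).
\item It joins the two estimates by the triangle inequality for the metric on the
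union.
\end{enumerate}
Our proof substitutes the claimed bound into \eqref{eq:iterate} and finds that the
same bound comes out. Neither auxiliary metric is defined, so a discrete
environment no longer calls for the theory of bisimulation metrics on continuous
spaces. The second recurrence and the appeal to duality also disappear.

The shorter argument loses nothing, because the bound cannot be improved.

\begin{proposition}\label{prop:sharp}
For any $\gamma,\KR,\KP$ as above, and any prescribed nonnegative values of
$\LR^\infty$, $\LP^\infty$ and $d(\phi(s),\phi(t))$, there is an example with
equality in Theorem~\ref{thm:main}.
\end{proposition}

\subsection{Characterizing the Latent Policies}

Call a policy $\kappa$-Lipschitz if each of its action probabilities is a
$\kappa$-Lipschitz function of the state. Theorem~4 of \citet{gelada2019}, stated
as a consequence of Theorem~\ref{thm:main}, asserts that a policy which is
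$\kappa$-Lipschitz for $\td$ lies within $\eps$ of a $C\kappa$-Lipschitz latent
policy. This is false as stated.

Take three absorbing states and three actions, with $R(i,j)=1/4$ if $i=j$ and
$R(i,j)=-1/4$ otherwise. Map every state to one absorbing latent state of reward
$0$. Then $\eps=1/4$, and $\td=1/2$ between distinct states. The policy that plays
action $i$ in state $i$ is $\kappa$-Lipschitz with $\kappa=2$. A latent policy
acts identically in all three states and gives some action probability at most
$1/3$. Its error is therefore at least $2/3$, which exceeds both $\eps$ and
$\kappa\eps$. The following version does hold.

\begin{proposition}\label{prop:policy}
In the setting of Theorem~\ref{thm:main}, let $\cA$ be finite and let $\pi$ be
$\kappa$-Lipschitz for $\td$. Then some $2C\kappa$-Lipschitz latent policy $\bpi$
satisfies $|\pi(a|s)-\bpi(a|\phi(s))|\le2\kappa\eps$ for all $s,a$.
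\end{proposition}

\section{Beyond the Wasserstein-1 Metric}\label{sec:beyond}

Lemmas~\ref{lem:step}--\ref{lem:local} use $W$ only through \eqref{eq:test}. They
therefore hold for any metric $\mathcal D$ and seminorm satisfying
$|\E_\mu g-\E_\nu g|\le\|g\|_{\mathcal D}\,\mathcal D(\mu,\nu)$, provided the
transition loss is measured in $\mathcal D$ and
$\|\bar V^{\bpi}\|_{\mathcal D}\le\KV$. These are the Norm-MMD value difference
bounds of \citet{gelada2019}.

Our proof of Theorem~\ref{thm:main} extends in another direction, since it uses
only couplings. Let $p\ge1$, and use the $p$-Wasserstein distance
$\inf(\E\,\rho(x,x')^p)^{1/p}$ in the transition loss, in the Lipschitz condition
and in \eqref{eq:iterate}. The theorem holds with the same constants. The only
change in the proof is that \eqref{eq:lift} now follows from Minkowski's
inequality. On-policy metrics of this type were studied by \citet{kemertas2021}.

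\section{Related Work}\label{sec:related}

Theorems~\ref{thm:global}--\ref{thm:main} and
Lemmas~\ref{lem:global}--\ref{lem:local} are due to \citet{gelada2019}.
Lemma~\ref{lem:step} is the common step of their value proofs. It is a form of the
simulation lemma \citep{kearns2002}; see \citet{asadi2018} for Lipschitz models
and \citet{bozkurt2024} for unbounded costs.

Later work has continued to measure bisimulation distances between two MDPs.
\citet{delgrange2022} obtain on-policy bisimulation bounds from local losses,
comparing the real and latent processes on their disjoint union. \citet{tao2025}
define a metric between the states of two MDPs and prove a triangle inequality for
it. Closer to our viewpoint, \citet{zhang2026} pull behavioural metrics back along
an encoder that is an exact homomorphism, which is the case of zero losses.

The tools in our proof are classical. Induction along \eqref{eq:iterate} goes back
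to \citet{ferns2004}, and it is how \citet{gelada2019} treat the latent metric.
The coupling view of bisimulation is developed by \citet{ferns2014}. Lifting a
coupling by conditioning is a case of the gluing construction
\citep[Chapter~1]{villani2009}, and \citet{baldan2018} study Wasserstein liftings
of pseudometrics in general. Proposition~\ref{prop:policy} uses the extension
formula of \citet{mcshane1934}. Our contribution is the observation that the final
bound, error term included, is itself an inductive invariant on the real state
space. We do not know of an earlier proof of Theorem~\ref{thm:main} by this route.

\section{Conclusions}

The DeepMDP bisimulation bound follows, with optimal constants, from one induction
on pairs of real states. The model enters only through the two inequalities
\eqref{eq:triangle}, whose left sides involve just the environment and the
encoder. Any encoder that satisfies them has the same guarantee, whether or not a
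latent model was trained with it.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Global and Local DeepMDP}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Omit the superscript $\bpi$. Since
$\E\,\bar Q(\phi(s'),a')=\E_{\phi P(\cdot|s,a)}\bar V$, subtracting the two Bellman
equations gives
\begin{align*}
Q(s,a)-\bar Q(\phi(s),a)
={}&\big[R(s,a)-\bar R(\phi(s),a)\big]
+\gamma\big[\E_{\phi P(\cdot|s,a)}\bar V-\E_{\bar P(\cdot|\phi(s),a)}\bar V\big]\\
&+\gamma\,\E\big[Q(s',a')-\bar Q(\phi(s'),a')\big].
\end{align*}
Take absolute values and apply \eqref{eq:test} to the second bracket.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global} and Theorem~\ref{thm:global}]
Taking suprema in Lemma~\ref{lem:step} gives
$(1-\gamma)\sup e\le\LR^\infty+\gamma\KV\LP^\infty$, which is the lemma. The
theorem follows from
$|Q(s,a)-Q(t,a)|\le e(s,a)+\KV\, d(\phi(s),\phi(t))+e(t,a)$.
\end{proof}

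\begin{proof}[Proof of Lemma~\ref{lem:local} and Theorem~\ref{thm:local}]
Average Lemma~\ref{lem:step} over $\xi$. By stationarity,
$(1-\gamma)\E_\xi e\le\LR^\xi+\gamma\KV\LP^\xi$, which is the lemma. Next,
\[
|V(s)-\bar V(\phi(s))|\le\sum_a\bpi(a|\phi(s))\,e(s,a)\le\frac{\E_\xi e}{\xi(s)}.
\]
The theorem follows by adding this bound, the same bound at $t$, and
$|\bar V(\phi(s))-\bar V(\phi(t))|\le\KV\, d(\phi(s),\phi(t))$.
\end{proof}

\subsection{Connection to Bisimulation}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $D(s,t)=d(\phi(s),\phi(t))$. It suffices to show that $d_n\le CD+2\eps$ for
every $n$. This holds for $d_0=0$. Assume it for $n$, fix $s,t,a$, and put
$\mu=P(\cdot|s,a)$ and $\nu=P(\cdot|t,a)$.

Draw $(z,z')$ from any coupling of $\phi\mu$ and $\phi\nu$. Then draw $x$ from
$\mu$ conditioned on $\phi(x)=z$, and $x'$ from $\nu$ conditioned on
$\phi(x')=z'$. The pair $(x,x')$ is a coupling of $\mu$ and $\nu$, and
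$d_n(x,x')\le C\,d(z,z')+2\eps$ by hypothesis. Taking expectations, and then the
infimum over couplings $(z,z')$, gives
\begin{equation}\label{eq:lift}
W_{d_n}(\mu,\nu)\le C\,W(\phi\mu,\phi\nu)+2\eps .
\end{equation}
The triangle inequality, through the model's predictions at $\phi(s)$ and
$\phi(t)$, gives
\begin{equation}\label{eq:triangle}
|R(s,a)-R(t,a)|\le\KR D(s,t)+2\LR^\infty,
\qquad
W(\phi\mu,\phi\nu)\le\KP D(s,t)+2\LP^\infty .
\end{equation}
Substituting \eqref{eq:lift} and \eqref{eq:triangle} into \eqref{eq:iterate}, and
using the definitions of $C$ and $\eps$,
\[
d_{n+1}(s,t)\le
\underbrace{\big[(1-\gamma)\KR+\gamma C\KP\big]}_{=\,C}\,D(s,t)
+2\underbrace{\big[(1-\gamma)\LR^\infty+\gamma C\LP^\infty\big]}_{=\,(1-\gamma)\eps}
+\,2\gamma\eps
=CD(s,t)+2\eps. \qedhere
\]
\end{proof}

For discrete $\cS$ the conditioning is elementary: $z$ is almost surely an atom of
$\phi\mu$, and each $x\in\phi^{-1}(z)$ is then drawn with probability
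$\mu(x)/\phi\mu(z)$. For Polish $\cS$ and Borel $\phi$, the same proof applies with
regular conditional distributions.

\subsection{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Use a single action. Let $\bS=\mathbb R$, with reward $\KR z$ and deterministic
transition $z\mapsto\KP z$. Given $\alpha,\beta,x_0\ge0$, put
$x_{n+1}=\KP x_n+\beta$. Let $\cM$ consist of two deterministic chains
$s_0^\pm\to s_1^\pm\to\cdots$, with $\phi(s_n^\pm)=\pm x_n$ and
$R(s_n^\pm)=\pm(\KR x_n+\alpha)$. These rewards are bounded if $\KP<1$. We have
$\LR^\infty=\alpha$, $\LP^\infty=\beta$ and $d(\phi(s_0^+),\phi(s_0^-))=2x_0$.

The sum $X=\sum_n\gamma^nx_n$ converges because $\gamma<1$ and $\gamma\KP<1$. The
recursion gives $(1-\gamma\KP)X=x_0+\gamma\beta/(1-\gamma)$. Unrolling
\eqref{eq:iterate},
\[
\td(s_0^+,s_0^-)=2(1-\gamma)\sum_{n\ge0}\gamma^n(\KR x_n+\alpha)
=2(1-\gamma)\KR X+2\alpha=C\cdot2x_0+2\eps. \qedhere
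\]
\end{proof}

\subsection{Quality of the Latent Policies}

\begin{proof}[Proof of Proposition~\ref{prop:policy}]
For each action $a$, define the $C\kappa$-Lipschitz function
\[
g_a(z)=\kappa\eps+\inf_{t\in\cS}\big\{\pi(a|t)+C\kappa\,d(z,\phi(t))\big\}.
\]
At $z=\phi(s)$ the infimum is at most $\pi(a|s)$, by the choice $t=s$. It is at
least $\pi(a|s)-2\kappa\eps$, by Theorem~\ref{thm:main}. Hence
$|g_a(\phi(s))-\pi(a|s)|\le\kappa\eps$.

It remains to normalize. For $x\in\mathbb R^{\cA}$ put
$N(x)_a=(x_a-\tau(x))_+$, where $\tau(x)$ is the unique number for which these
entries sum to $1$. If $\|x-y\|_\infty\le r$, then
$\sum_a(y_a-\tau(x)-r)_+\le1$, so $\tau(y)\le\tau(x)+r$. By symmetry,
$|\tau(x)-\tau(y)|\le r$. Thus $N$ is $2$-Lipschitz in the maximum norm, and it
fixes every probability vector. The policy
$\bpi(\cdot|z)=N\big((g_a(z))_{a\in\cA}\big)$ has both required properties.
\end{proof}

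\end{document}
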